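# Exactly Optimal Recruitment of Many Crowdsource Vehicle Types for a High-definition Map Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company can keep a high-definition map fresh by buying data from passing vehicles. Ye, Luo, Liu and Huang modeled this as a Markov decision process whose only state is the age of the map. They proved that a threshold policy is optimal and used this structure to accelerate value iteration. We show how far such improvements can go when the number $n$ of vehicle types is part of the input and all parameters are written in binary. It is PSPACE-hard to decide whether an optimal policy ever recruits a given type, and to compute the optimal average cost to $m$ binary places. Even the optimal action at age 1 is PSPACE-hard to find, under Turing reductions. Unless PSPACE ⊆ P/poly, optimal policies do not always have polynomial-size circuits. Conversely, the cost can be computed to $m$ places in polynomial space, and in time $4^n$ times a polynomial in $m$ and the input length. The lower bounds concern exact or high-precision solutions and do not exclude approximation schemes.

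## I. Introduction

A high-definition (HD) map loses value as it ages. A map company can refresh it by paying vehicles that pass a place of interest (PoI), but vehicles differ in arrival rate, cost and sensing capability. In every time slot, the company must weigh its payments against a loss that grows with the age of information (AoI).

Ye, Luo, Liu and Huang [1] study this tradeoff with two vehicle types. Their optimal policy changes action at no more than three age thresholds, in an order determined by closed-form inequalities. Upper bounds on the thresholds then prune the actions examined by relative value iteration (RVI). Their follow-up [2] extends the structure, the bounds and the algorithm to $n$ types.

These results leave room for much stronger ones. The state is a single integer, and the only apparent difficulty is that each slot offers $2^n$ actions. One might hope for an index rule, a formula for the thresholds, or a fast algorithm built on a good solver for the one-slot problem.

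Under standard complexity assumptions, no efficient method of these kinds is exactly optimal. With binary-encoded parameters, our contributions are as follows.

- *Hardness of Optimal Recruitment:* When $n$ is part of the input, deciding whether a given type is ever recruited is PSPACE-hard. So is computing the optimal cost to high precision. Unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$, a free one-slot solver does not give a polynomial-time algorithm.
- *Limits of Policy Structure:* Finding the optimal action at age 1 is PSPACE-hard under Turing reductions. Unless PSPACE ⊆ P/poly, even unlimited preprocessing cannot always produce a polynomial-size circuit for an optimal policy.
- *A Matching Algorithm:* The high-precision problem is solvable in polynomial space. For every fixed $n$, including the case $n=2$ of [1], the same algorithm runs in polynomial time.

All results hold for the cost functions of both [1] and [2].

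## II. Related Works

We discuss AoI-based recruitment first, and then the complexity of related decision problems.

The closest works are [1] and [2]. Their algorithms sweep a truncated set of ages, which can be exponentially large in the input length even for one type. They report average time savings of 13.66% and 18.91% over structural RVI. Yao, Wang and Shroff [3] compute a single AoI threshold without RVI in a different model. We know of no earlier hardness result for the model of [1], [2].

Static selection of unreliable workers appears in contract theory. Emek and Feldman [4] prove NP-hardness for teams that need one success. Dütting *et al.* [5] show that a best subset can change exponentially often as one parameter grows. Among dynamic problems, restless bandits are PSPACE-hard [6] and finite-horizon value iteration is EXPTIME-complete [7]. Those reductions store information in many arms or many coordinates of a value vector. Our Bellman recursion carries one real number, and each step is a nondecreasing concave map.

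We borrow three ideas. Adding a subformula's value to an occupied register and later removing it follows Bennett [8] and Ben-Or and Cleve [9]. Simulating PSPACE with a long clock and little other memory goes back to Cai and Furst [10]. Encoding constraints in the digits of a subset sum is due to Karp [11]. The work here is to compute with one concave register, and to produce its instructions from additive costs and independent arrivals alone.

## III. System Model

This section recalls the model of [1], in the $n$-type form of [2], and fixes the input encoding.

### A. Overview of crowdsourcing

In each slot, a vehicle of type $i$ reaches the PoI with probability $p_i\in(0,1]$. If recruited, it is paid $c_i\ge0$ and delivers qualified data with probability $r_i\in(0,1]$. All these events are independent. Before the slot, the company announces the set $S$ of types it recruits. The age $\delta$ resets to 1 if qualified data arrive, and otherwise increases by 1.

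### B. Company's cost function

Let $\beta\in(0,1)$ be the weight on freshness. We divide all costs by $\beta$ and write

$$q_i=p_ir_i,\qquad k_i=\tfrac{1-\beta}{\beta}p_ic_i,\qquad k(S)=\sum_{i\in S}k_i,\qquad f(S)=\prod_{i\in S}(1-q_i).$$

Any values $q_i\in(0,1]$ and $k_i\ge0$ can be realized with $\beta=1/2$ and $p_i=1$. The cost of a slot is

$$u(\delta,S)=k(S)+f(S)w(\delta)+(1-f(S))w(0),\qquad w(\delta)=(\delta+\nu)^2. \tag{1}$$

Here $\nu=0$ gives the cost of [1], and $\nu=1$ gives that of [2]. We fix either value.

### C. Problem Formulation

An *instance* lists the rationals $\beta,p_i,r_i,c_i$ in binary, with total length $L$. As in [1], [2], it suffices to consider deterministic stationary policies $\phi$, which map ages to actions. Let $J(\phi)$ be the long-run average cost from age 1, and let $J^*$ be its minimum. A policy *uses* a type if it recruits that type at an age reached with positive probability.

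The *cost problem* takes an instance and an integer $m$ in unary, and asks for $J^*$ within $2^{-m}$.

The *one-slot problem* takes a rational $\lambda$ and asks for a minimizer in

$$\Phi(\lambda)=\min_S\{k(S)+f(S)\lambda\}. \tag{2}$$

This is the minimization inside RVI. It can be solved in polynomial time with an NP oracle.

## IV. Main Results

Section IV-A states the lower bounds, and Section IV-B gives the algorithm. The proofs are in the appendices.

### A. Hardness of the optimality

**Theorem 1.** *Given a closed quantified Boolean formula $F$, one can construct in polynomial time an instance $I$, an instance $I^+$ with one additional type (the probe), and a unary integer $m$, such that:*

1. *If $F$ is false, then $J^*(I^+)=J^*(I)$ and no optimal policy of $I^+$ uses the probe.*
2. *If $F$ is true, then $J^*(I^+)\le J^*(I)-2^{-m}$ and every optimal policy of $I^+$ uses the probe.*

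Deciding the truth of $F$ is PSPACE-complete [12]. Hence deciding whether an optimal policy uses a given type is PSPACE-hard. The cost problem is PSPACE-hard by two queries.

**Insight 1.** *Speeding up the one-slot minimization is not enough. A polynomial-time algorithm for the cost problem with free access to (2) would give $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$.*

The proof writes the optimality equation as a scalar recursion that runs backward in age:

$$\lambda_{\delta-1}=\Phi(\lambda_\delta)+w(\delta-1)-J,\qquad \delta\ge1. \tag{3}$$

As the age decreases, $\lambda_\delta$ moves along the graph of $\Phi$. We arrange that, over an exponentially long range of ages, each step meets its own segment or corner of this graph. The deviation of $\lambda_\delta$ from a reference path acts as a register. A segment adds a constant to it, and a corner rescales it according to its sign. These two instructions suffice to evaluate $F$.

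**Theorem 2.**

1. *Finding an action that some optimal policy takes at age 1 is PSPACE-hard under polynomial-time Turing reductions.*
2. *There are instances $I_l$, constructible in time $\mathrm{poly}(l)$, whose optimal policies reach only ages of $\mathrm{poly}(l)$ bits and have the following property. If each $I_l$ has an optimal policy computed on those ages by a Boolean circuit of size $\mathrm{poly}(l)$, then PSPACE ⊆ P/poly.*

**Insight 2.** *Unless PSPACE ⊆ P/poly, threshold structure does not guarantee a short, efficiently evaluable description of an optimal policy.*

### B. Block Bisection Algorithm

Let $S_\infty$ minimize $f$, with ties broken by least $k$, and write $f_\infty<1$ and $k_\infty$ for its values. Let $\bar J$ be the cost of always choosing $S_\infty$. Lemma 1 gives an age $\hat\delta=2^{\mathrm{poly}(L)}$ such that, for all $J\in[-1,\bar J+1]$, the recursion (3) is solved for $\delta\ge\hat\delta$ by the quadratic

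$$\lambda_\delta=\sum_{i\ge0}f_\infty^{\,i}\big(k_\infty+w(\delta+i)-J\big). \tag{4}$$

Algorithm 1 continues this solution to age 0, crossing each block of equal actions in one jump.

> **Algorithm 1: Block bisection**
>
> Set $\xi=2^{-m-2}$, $J_{lo}=-1$ and $J_{hi}=\bar J+1$. While $J_{hi}-J_{lo}>\xi$, run Sweep at the midpoint $J$. Set $J_{lo}=J$ if $\lambda_0>0$, and $J_{hi}=J$ otherwise. Output $J_{hi}$ and the policy of Sweep$(J_{hi})$.
>
> **Sweep$(J)$.** Assign $S_\infty$ to all ages above $\hat\delta$. Start at $\delta=\hat\delta$ with (4). While $\delta>0$:
>
> 1. By enumeration, find a minimizer $S$ at $\lambda_\delta$ with the largest $f(S)$. Find the left end $\lambda^-\ge-\infty$ of the interval on which $S$ is a minimizer.
> 2. Define $y_\delta=\lambda_\delta$ and $y_{t-1}=k(S)+f(S)y_t+w(t-1)-J$. Let $\tilde y_t$ be a multiple of $\xi$ within $\xi$ of $y_t$, evaluated on demand.
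> 3. If $\tilde y_0>\lambda^-$, set $t=0$. Otherwise, use binary search to find $t<\delta$ with $\tilde y_t\le\lambda^-$ and either $t+1=\delta$ or $\tilde y_{t+1}>\lambda^-$.
> 4. Assign $S$ to ages $t+1,\dots,\delta$. Set $\lambda_t=\tilde y_t$ and $\delta=t$.

**Theorem 3.** *Algorithm 1 outputs $J^*$ within $2^{-m}$, together with a threshold policy of cost at most $J^*+2^{-m}$. It takes time $4^n\,\mathrm{poly}(L,m)$ and working space $\mathrm{poly}(L,m)$.*

Thus the cost problem is complete for PSPACE under Turing reductions, and it is polynomial for every fixed number of types.

## V. Conclusion and Future Work

We have determined the complexity of high-precision vehicle recruitment at a single PoI. The sweep over ages in [1], [2] can be removed. The dependence on the number of types cannot also be made polynomial unless P = PSPACE.

The hard instances are worst-case constructions with exponentially large ages and exponentially small cost differences. They do not bear on the reported performance of RVI on small practical instances. It remains to determine the best base of the exponential in Theorem 3, and which conditions on a fleet restore tractability.

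## References

[1] W. Ye, Y. Luo, B. Liu and J. Huang, "Recruiting heterogeneous crowdsource vehicles for updating a high-definition map," *WiOpt*, 2023; arXiv:2603.27109.

[2] W. Ye, Y. Luo, B. Liu and J. Huang, "Efficient and cost-effective vehicle recruitment for HD map crowdsourcing," arXiv:2603.27102.

[3] G. Yao, C.-C. Wang and N. B. Shroff, "Age minimization with energy and distortion constraints," arXiv:2302.13479.

[4] Y. Emek and M. Feldman, "Computing optimal contracts in combinatorial agencies," *Theoret. Comput. Sci.*, 2012.

[5] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim, "Combinatorial contracts," *FOCS*, 2021.

[6] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, 1999.

[7] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi, "On the complexity of value iteration," *ICALP*, 2019.

[8] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM J. Comput.*, 1989.

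[9] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, 1992.

[10] J.-Y. Cai and M. Furst, "PSPACE survives constant-width bottlenecks," *Int. J. Found. Comput. Sci.*, 1991.

[11] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[12] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," *STOC*, 1973.

## VI. Appendices: Proofs of Main Results

### A. Preliminaries

The function $\Phi$ is concave, nondecreasing and 1-Lipschitz, with $\Phi(0)=0$. For a policy $\phi$, let $\rho_\delta=\prod_{t<\delta}f(\phi(t))$ be the probability that an update cycle reaches age $\delta$. For a sequence $(\lambda_\delta)_{\delta\ge0}$, put

$$\Gamma_\delta(S)=k(S)+f(S)\lambda_\delta+w(\delta-1)-\lambda_{\delta-1}.$$

**Lemma 1.**

*(a) If $J(\phi)<\infty$ and $\lambda_\delta=O(\delta^2)$, then*

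$$J(\phi)=\frac{\lambda_0+\sum_{\delta\ge1}\rho_\delta\,\Gamma_\delta(\phi(\delta))}{\sum_{\delta\ge1}\rho_\delta}. \tag{5}$$

*(b) One can compute in polynomial time an age $\hat\delta$ such that, for every $J\in[-1,\bar J+1]$, (3) has a solution equal to (4) for $\delta\ge\hat\delta$. The action $S_\infty$ is a minimizer at those ages, and $\lambda_\delta\ge\lambda_{\delta-1}+1$ for all $\delta\ge1$.*

*(c) For $J=J^*$, this solution has $\lambda_0=0$. A policy is optimal exactly when it chooses a minimizer of (2) at $\lambda_\delta$ whenever $\rho_\delta>0$.*

*Proof.* See Appendix A.

Let $F$ be in prenex form with $D\ge3$ quantifiers. View it as a complete binary AND/OR tree of depth $D$, with values $+1$ for true and $-1$ for false.

A *program* acts on one real register $z$. Given a parameter $\kappa>0$, each instruction is either a *fold*

$$z\leftarrow\min\{e^{\kappa}z,\ e^{-\kappa}z\}$$

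or an *addition* $z\leftarrow z+d$. The constant $d$ comes from the set of formal expressions

$$\mathcal D=\{\pm2^{-i}(\coth\kappa)^{l}(\sinh\kappa)^{-l'}:\ i,l,l'\in\mathbb Z_{\ge0},\ i\le2D,\ l+l'\le D\}.$$

**Lemma 2.** *There is a program of length $T\in[8^D,2\cdot8^D]$ whose $j$th instruction, as a formal expression independent of $\kappa$, is computable from $(F,j)$ in polynomial time. Let $z_j$ be the register before instruction $j$, with $z_1=0$. If $\kappa\le16^{-D-1}$, then:*

*(a) Every $z_j$ and every $d\in\mathcal D$ has absolute value at most $\kappa^{-D-1}$.*

*(b) Instruction $T$ is a fold. We have $z_T=0$ if $F$ is true, and $z_T=-2$ otherwise.*

*(c) Given an internal node, one can compute in polynomial time the index $j$ of a fold such that $|z_j|\ge1$ and the sign of $z_j$ is the value of the node's left child.*

*Proof.* See Appendix B.

### B. Construction of the instances

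Let $d_j$ be the constant of instruction $j$, with $d_j=0$ for a fold. A fold has two *sides* $\iota=\pm1$, and an addition has the single side $\iota=0$. Set

$$\mathcal L=\{-1,0,1\}\times(\mathcal D\cup\{0\}),\qquad R=6D+66\le T,\qquad G=200\,|\mathcal L|\,T^2(2T)^R.$$

**Step 1: Integer weights.** Build a polynomial-size NAND circuit whose input encodes an index $j\in\{1,\dots,T\}$ and a side $\iota$ of instruction $j$. Unused input codes are read as $(T,1)$, and every input wire feeds a gate. On distinct wires, the circuit outputs:

- the number $4j+\iota$ in binary;
- the bit $[\iota=-1]$;
- for each $c\in\mathcal L$ and $0\le r\le R$, the number $\binom jr\,[c=(\iota,d_j)]$ in binary.

The place values of the first number sum to at most $10T$. Those of the number indexed by $(c,r)$ sum to at most $2T^r$.

The circuit does not depend on $\kappa$. This matters because $\kappa$ will be exponentially small in the circuit's size, so the circuit could not itself do arithmetic at the precision we need.

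A NAND gate with inputs $t_1,t_2$ and output $t_3$ is correct exactly when $t_1+t_2+2t_3+t_4=3$ for some slack bit $t_4$. Create one *item* for each wire and each slack bit. Number the gates $g=0,1,\dots$. Let $\alpha_i\ge1$ be the integer whose $g$th base-8 digit is the coefficient of item $i$ in equation $g$. Let $K_0=\sum_g3\cdot8^g$.

No carries occur. Hence a set of items has $\sum\alpha_i=K_0$ exactly when it is the set of 1-bits of a correct evaluation. Call such a set *valid*. Every pair $(j,\iota)$ has a valid set.

Let $o_i$ be the place value of item $i$ in the output $4j+\iota$, and let $o_i=0$ for all other items. Define

$$W_i=2G\alpha_i-o_i,\qquad K=2GK_0,\qquad W_{\rm probe}=K-4T.$$

Every weight is at least $G$. The *offset* of a set of items, possibly together with the probe, is $o=K-\sum W_i$. There are three cases:

- A valid set has $o=4j+\iota$.
- The probe alone has $o=4T$.
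- Every other set has $|o|\ge2G-14T\ge G$.

**Step 2: Scales.** Let $A$ be the least power of two exceeding $K$ plus the total weight of the items. Put

$$\tau=A^8,\quad \kappa=A^{-9},\quad N=72(D+9)\log_2A,\quad \omega=\frac{N+1}{\tau},\quad \varepsilon=\kappa^{D+2},\quad \zeta=\kappa^{D+6}.$$

Since $A\ge G\ge 2^R$, we have $800\le N<A$. Also $\kappa\le16^{-D-1}$.

Let $q_0$ be a rational upper approximation of $1-e^{-N/\tau}$ within $\zeta\kappa^3$, and let $f_0=1-q_0$. Define

$$J_0=q_0\sum_{i\ge0}f_0^iw(i),\qquad \sigma_0=e^{-N/\tau-\kappa K},\qquad \bar\lambda=\frac{\tau^2-J_0}{1-\sigma_0(1+\kappa K)},$$

$$\eta=\sigma_0\bar\lambda,\qquad \bar k=\eta(1+\kappa K)=\bar\lambda-\tau^2+J_0,\qquad U=\eta\kappa^2.$$

We have $q_0\ge N/(2\tau)$, so $J_0\le2/q_0^2\le\tau^2/100$. Also $\sigma_0\ge1-\omega$, and the denominator of $\bar\lambda$ lies in $[N/(2\tau),\omega]$. Therefore

$$\frac{\tau^3}{2N}\le\eta\le\bar k\le\bar\lambda\le\tau^3,\qquad U\ge A^4. \tag{6}$$

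**Step 3: The reference path.** For $0\le j\le T$, let

$$\sigma_j=\sigma_0e^{4j\kappa},\qquad \mu_j=\sigma_je^{2\kappa},\qquad P_{j+1}=\prod_{l=1}^{j}\sigma_l.$$

The numbers $\sigma_j$ and $\mu_j$ lie in $[1-\omega,1]$, and $P_{j+1}\in[1/2,1]$. Define

$$\Delta_0=2\tau-1,\qquad \Delta_j=\mu_{j-1}\Delta_{j-1}+2\tau-2j-1,$$

$$b_j=-\sum_{l<j}\Delta_l,\qquad v_j=-\sum_{l<j}\mu_l\Delta_l.$$

Then $\tau\le\Delta_j\le2\tau(j+1)$, so $|b_j|\le2\tau T^2$ for $j\le T$. Summing the recursion for $\Delta_j$ gives the first relation below, and the bounds on $\mu_l$ give the second:

$$b_{j+1}=v_j+(\tau-j-1)^2-\tau^2,\qquad 0\le v_j-b_j\le\omega|b_j|\le U. \tag{7}$$

Side $\iota$ of instruction $j$ will be carried out by the line

$$E_{j,\iota}(x)=v_j+\varepsilon P_{j+1}d_j+\sigma_je^{\iota\kappa}(x-b_j). \tag{8}$$

**Step 4: Vehicle types.** For $c=(\iota,d)\in\mathcal L$, and with $o=4j+\iota$, define

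$$C_c(j)=-\eta(e^{\kappa o}-1-\kappa o)+v_j-\sigma_0e^{\kappa o}b_j+\varepsilon P_{j+1}d, \tag{9}$$

$$\gamma_{c,r}=\sum_{t=0}^r(-1)^{r-t}\binom rtC_c(t).$$

The item of place value $2^t$ in output $(c,r)$ gets the *correction* $2^t\gamma_{c,r}$. All other items get correction 0. The probe gets correction $C_{(0,0)}(T)-\varepsilon\kappa/2$. The types are:

| Type | Success probability | Cost |
|---|---|---|
| Free type $0$ | $q_0$ | $0$ |
| Each item, and the probe | $1-e^{-\kappa W_i}$ | $\eta\kappa W_i$ plus its correction |
| Sure type $H$ | $1$ | $\bar k$ |

Round the remaining real entries to rationals within $\zeta\kappa^3$. The instance $I^+$ has all these types, and $I$ omits the probe.

The construction takes polynomial time. Indeed, $\log A$ is polynomial in $|F|$, and each $\gamma_{c,r}$ needs only $C_c(0),\dots,C_c(R)$. Appendix C shows how to compute $C_{(0,0)}(T)$ to the required accuracy.

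**Lemma 3.** *For $c\in\mathcal L$ and $0\le j\le T$,*

$$|C_c(j)|\le30T^2U,\qquad \Big|C_c(j)-\sum_{r=0}^R\gamma_{c,r}\binom jr\Big|\le\zeta.$$

*The absolute values of all corrections sum to at most $GU$.*

*Proof.* See Appendix C.

Write $\ell_S(x)=k(S)+f(S)(\bar\lambda+x)-\bar k$. At any $\lambda>0$, adding type 0 strictly improves an action that contains neither 0 nor $H$. We therefore consider only actions that contain one of these two types.

Some actions receive an *index*. An action containing $H$ has index 0. Type 0 together with a valid set for $(j,\iota)$ has index $j$ and side $\iota$. The action $S_p=\{0,\text{probe}\}$ has index $T$.

**Lemma 4.**

*(a) For $\bar\lambda+x\in[0,2\tau^3]$, a valid action of index $j$ and side $\iota$ satisfies $|\ell_S(x)-E_{j,\iota}(x)|\le2\zeta$. Moreover, $|\ell_{\{H\}}(x)|\le\zeta$, and $\ell_{S_p}(x)$ is within $\zeta$ of $v_T-\varepsilon\kappa/2+\sigma_T(x-b_T)$.*

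*(b) For $0\le i\le T$, every action not of index $i$ satisfies $\ell_S(b_i)\ge v_i+\tau\kappa/4$. When $|x-b_i|\le2\kappa$, such an action is strictly worse than some action of $I$ of index $i$.*

*(c) Every type $i\ne0$ has $k_i\ge\eta q_i/2$. Hence $\{0\}$ is the unique minimizer for $0<\lambda\le\eta/4$.*

*Proof.* See Appendix D.

**Lemma 5.** $J_0-\zeta\le J^*(I)\le J_0$.

*Proof.* See Appendix E.

### C. Proof of Theorem 1

Let $J^*=J^*(I)$, and let $(\lambda_\delta)$ be the solution for $I$ from Lemma 1(c). Put $\delta_j=\tau-\nu-j$ and $x_j=\lambda_{\delta_j}-\bar\lambda$. By (3), (7) and the definition of $\bar k$,

$$x_{j+1}=\min_{S\text{ in }I}\ell_S(x_j)+b_{j+1}-v_j+J_0-J^*. \tag{10}$$

*The sure type initializes the register.* For large $\delta$, (4) reads $\lambda_\delta=k_H+w(\delta)-J^*$. Suppose this holds at some $\delta\ge\delta_0$. Lemma 5 gives $\lambda_\delta-\bar\lambda\ge-\zeta$. All slopes lie in $[0,1]$, so Lemma 4(b) with $i=0$ shows that every action without $H$ is strictly worse than $\{H\}$. Hence the formula holds at $\delta-1$ too. By induction it holds at $\delta_1$, and so $|x_1-b_1|\le2\zeta$.

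*The recursion runs the program.* Let $\hat x_j=b_j+\varepsilon P_jz_j$. We claim that

$$|x_j-\hat x_j|\le3j\zeta\le\kappa^{D+5},\qquad 1\le j\le T. \tag{11}$$

The case $j=1$ was just proved. Suppose (11) holds at $j<T$. Lemma 2(a) gives $|x_j-b_j|\le2\kappa$, so all minimizers have index $j$. For both kinds of instruction, (8) gives

$$\min_\iota E_{j,\iota}(\hat x_j)=v_j+\varepsilon P_{j+1}z_{j+1}.$$

The function $\min_\iota E_{j,\iota}$ is 1-Lipschitz. By Lemmas 4(a) and 5, step (10) therefore increases the error by at most $2\zeta+\zeta$. This proves (11).

We now apply (5) to policies of $I^+$, keeping the sequence $(\lambda_\delta)$ of $I$. At each age, the minimum of $\Gamma_\delta$ over actions of $I$ is $J^*$.

*Case 1: $F$ is false.* We show that $\Gamma_\delta(S)>J^*$ at every age whenever $S$ contains the probe.

- For $\delta\ge\delta_0$, an action without $H$ is worse than $\{H\}$, as above. An action with $H$ and the probe costs more than $\{H\}$.
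- For $\delta=\delta_j$ with $1\le j<T$, the action does not have index $j$, so Lemma 4(b) applies.
- For $\delta=\delta_T$, the same lemma leaves only $S_p$. Let $S'$ be a valid action of index $T$ and side $+1$. Since $z_T=-2$ and $\varepsilon\kappa=\kappa^{D+3}$,
$$\ell_{S_p}(x_T)-\ell_{S'}(x_T)\ge2\varepsilon P_{T+1}(e^\kappa-1)-\tfrac12\varepsilon\kappa-4\kappa^{D+5}>0.$$
- For $\delta<\delta_T$, note that $S$ is worse than $S'$ at age $\delta_T$ and that $f(S)<f(S')$. Decreasing $\lambda$ only widens the difference.

By (5), no policy of $I^+$ costs less than $J^*$, and any policy that uses the probe costs more.

*Case 2: $F$ is true.* Now $z_T=0$. By (11) and Lemma 4,

$$\Gamma_{\delta_T}(S_p)\le J^*-\tfrac12\varepsilon\kappa+4\kappa^{D+5}\le J^*-\tfrac14\varepsilon\kappa.$$

Take an optimal policy of $I$ and change its action at $\delta_T$ to $S_p$. It recruits $H$ at age $\delta_0$, so $\sum\rho_\delta\le\tau$. It does not recruit $H$ earlier, because $\Phi(\lambda_\delta)\le\Phi(\lambda_{\delta_1})<k_H$ for $\delta\le\delta_1$. Every action without $H$ has $f(S)\ge e^{-2\omega}$, so $\rho_{\delta_T}\ge e^{-2(N+1)}$. Thus (5) gives

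$$J^*(I^+)\le J^*-\frac{\varepsilon\kappa\,e^{-2(N+1)}}{4\tau}\le J^*-2^{-m},\qquad m=4N.$$

A policy that does not use the probe costs at least $J^*$, so it is not optimal. ∎

*Remark.* In [1], the type with better sensors is also more expensive. Our instances can be ordered in the same way. Since $W_i<K$, each item and the probe has, before rounding,

$$k_i/q_i\le\eta(1+\kappa)(1+\kappa K/2+\kappa^2K^2).$$

So $H$ has the largest ratio $k_i/q_i$, also after rounding. Sort the types by this ratio, assign strictly increasing $r_i\in[1/2,1]$ with $r_H=1$, and put $p_i=q_i/r_i$. With $\beta=1/2$, the costs $c_i=r_ik_i/q_i$ are strictly increasing.

### D. Proof of Theorem 2

*Part 1.* Take either $I$ or $I^+$, with optimal cost $J^*\in[\nu,\tau^2]$. Add a test type with success probability $t\le1/2$ and cost $tY$, where $Y\in[0,\tau^2]$. Use primes for the new instance.

For $\lambda\ge0$, monotonicity and concavity give

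$$\Phi'(\lambda)\ge\Phi((1-t)\lambda)\ge(1-t)\Phi(\lambda)\ge\Phi(\lambda)-tk_H.$$

By (5), the new optimal cost satisfies $J^*-tk_H\le J'\le J^*$.

At age 1, (3) gives $\Phi'(\lambda_1')=J'-\nu\le\tau^2$. By the cost bound in Lemma 4(c), only type 0 and the test type can occur in a minimizer at $0<\lambda\le\eta/4$. In particular $\Phi'(\eta/4)\ge\eta/16>\tau^2$, so $0<\lambda_1'<\eta/4$. Hence

$$J'-\nu=\min\{f_0\lambda_1',\ tY+(1-t)f_0\lambda_1'\}.$$

If an optimal action at age 1 contains the test type, then $Y\le J'-\nu$. If it does not, then $Y\ge J'-\nu$. Take $t=2^{-m-4}/k_H$. Bisection on $Y$ then finds $J^*$ within $2^{-m-2}$ in polynomially many queries. Doing this for both $I$ and $I^+$ decides $F$.

*Part 2.* Fix a PSPACE-complete language. The standard completeness proof [12] constructs, in time $\mathrm{poly}(l)$, a quantified formula $F_l(u)$ that is true exactly for the words $u\in\{0,1\}^l$ in the language. Let $I_l$ be the instance $I$ for $\forall u\,\forall y\,F_l(u)$, where $y$ is a dummy variable. The left child of the node reached by $u$ has the value of $F_l(u)$. Let $j=j(u)$ be the index given by Lemma 2(c).

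By the proof of Theorem 1, every optimal policy reaches exactly the ages $1,\dots,\delta_0$, and it chooses a valid action of index $j$ at age $\delta_j$. At $\hat x_j$, the lines $E_{j,\pm1}$ differ by

$$\varepsilon P_{j+1}|z_j|(e^\kappa-e^{-\kappa})\ge\kappa^{D+3}.$$

This exceeds the errors in (11) and Lemma 4(a). The chosen side is therefore $-1$ exactly when $z_j>0$.

So every optimal policy recruits the item $[\iota=-1]$ at age $\delta_{j(u)}$ exactly when $u$ is in the language. Composing a circuit for the policy with the polynomial-time map $u\mapsto\delta_{j(u)}$ gives a polynomial-size circuit for the language. ∎

### E. Proof of Theorem 3

Consider one sweep, and set $\lambda_t=y_t$ in the interior of each block.

We first check that the sequence is increasing in age. Suppose a block starts at $\delta$ with $\lambda_{\delta+1}\ge\lambda_\delta$. Then

$$\lambda_\delta\ge\Phi(\lambda_{\delta+1})+w(\delta)-J-\xi\ge y_{\delta-1}+1-\xi.$$

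The subsequent differences $y_t-y_{t-1}$ are at least 1. Rounding by $\xi\le1/4$ preserves the order.

It follows that every age assigned to $S$ has its $\lambda$-value in $[\lambda^--\xi,\lambda_\delta]$. On this interval, $S$ is within $\xi$ of the minimum in (2). Hence, at every age $t$, the sweep's policy $\phi$ has $\Gamma_t(\phi(t))\le J+\xi$, and every action has $\Gamma_t\ge J-2\xi$. By (5),

$$\lambda_0>0\ \Rightarrow\ J^*\ge J-2\xi,\qquad\qquad \lambda_0\le0\ \Rightarrow\ J(\phi)\le J+\xi.$$

The first implication shows that $\lambda_0\le0$ at the initial $J_{hi}$. At termination, the output policy therefore satisfies

$$J_{lo}-2\xi\le J^*\le J(\phi)\le J_{hi}+\xi.$$

This interval has length at most $4\xi=2^{-m}$.

Each nonfinal block ends at a value at most $\lambda^-$, so the next block has a strictly larger $f(S)$. There are thus at most $2^n$ blocks, and each enumerates $2^n$ actions. If $f(S)<1$, then $y_t$ is a quadratic in $t$ plus a multiple of $f(S)^{\delta-t}$. If $f(S)=1$, it is a cubic. All coefficients have polynomial length, so repeated squaring with truncation evaluates $\tilde y_t$ in polynomial time. There are $\mathrm{poly}(L,m)$ sweeps, and only the current block is stored. ∎

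## Appendix A: Proof of Lemma 1

(a) The expected cost of a slot is at least $\mathbb E[(\delta'-1)^2]$, where $\delta'$ is the next age. If $\sum\rho_\delta=\infty$, the age tends to infinity in probability, and $J(\phi)=\infty$. Otherwise, the renewal-reward theorem and (1) give

$$J(\phi)=\frac{\sum_\delta\rho_\delta\,[k(\phi(\delta))+w(\delta-1)]}{\sum_\delta\rho_\delta}.$$

Finite cost implies $\sum\rho_\delta\delta^2<\infty$. The sum $\sum_\delta(\rho_{\delta+1}\lambda_\delta-\rho_\delta\lambda_{\delta-1})$ therefore telescopes to $-\lambda_0$, which proves (5).

(b) All values $k(S)$ and $f(S)$ have numerators and a common denominator of polynomial length. Hence $S_\infty$ is a minimizer for all $\lambda$ above an explicit bound $2^{\mathrm{poly}(L)}$. Expression (4) is at least $\delta^2-(\bar J+1)/(1-f_\infty)$, which gives $\hat\delta$. Extend (4) backward by (3). The increments of (4) are at least 1, and the identity

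$$\lambda_\delta-\lambda_{\delta-1}=\Phi(\lambda_{\delta+1})-\Phi(\lambda_\delta)+w(\delta)-w(\delta-1)$$

carries this bound to all ages.

(c) For this solution, $\min_S\Gamma_\delta(S)=J$. A policy of minimizers eventually has failure probability $f_\infty<1$, so its cost is finite. By (5), $\lambda_0\ge0$ implies $J^*\ge J$, and $\lambda_0\le0$ implies $J^*\le J$.

Since $0\le J^*\le\bar J$, the value $\lambda_0$ is positive at $J=-1$ and negative at $J=\bar J+1$. It is continuous in $J$, so it has a zero, which must be $J^*$. The description of optimal policies now follows from (5). ∎

## Appendix B: Proof of Lemma 2

For a node $V$ and a coefficient $a\ne0$, we define a routine $\mathrm{Add}(V,a)$ that adds $a$ times the value of $V$ to the register. At a leaf, it is the single addition of $\pm a$.

At an internal node, let $X,Y$ be the values of the left and right children. Put $\theta=1$ for AND and $\theta=-1$ for OR. The node's value is

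$$\tfrac12(X+Y)+\tfrac\theta2(XY-1). \tag{12}$$

Define

$$s=2X-\theta\,\mathrm{sgn}(a)\,Y,\qquad B=\tfrac14|a|\coth\kappa,\qquad M=\frac{|a|}{2\sinh\kappa}.$$

Then $s$ has the sign of $X$, and $|s|=2-\theta\,\mathrm{sgn}(a)XY\in\{1,3\}$. Also $M\cosh\kappa=2B$, so $1.9B\le M\le2B$.

A multiple of $s$ can be added by one call to each child. The routine is:

1. Add $Bs$, fold, add $-Ms$, fold, and add $Bs$.
2. Add $aX/2$ and $aY/2$ by two further calls.
3. Add the constants $|a|$ and $-\theta a/2$.

We prove by induction on the height $h$ that the routine is correct whenever the incoming register satisfies

$$|z|\le16^{D-h}|a|. \tag{13}$$

Leaves are immediate. For $h\ge1$, we have $B\ge|a|/(4\kappa)$, so (13) gives $|z|\le B/4$.

During line 1, the register has absolute value at most $e^{2\kappa}(B/4+3B+3M+3B)\le16B$ before each call. Each of these calls has a coefficient of absolute value at least $B$. So each satisfies (13) in turn.

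At the first fold, $z+Bs$ has the sign of $s$. After that fold, its absolute value is at most $1.3B|s|<M|s|$. At the second fold, the register therefore has the opposite sign. The two folds thus multiply by reciprocal factors, and the register after the second fold is

$$z+Bs-e^{\kappa\,\mathrm{sgn}(s)}Ms=z-Bs-\tfrac12|a||s|.$$

Line 1 ends with

$$z-\tfrac12|a||s|=z-|a|+\tfrac12\theta aXY.$$

Before each call in line 2, the register has absolute value at most $(16^{D-h}+2)|a|\le16^{D-h+1}|a|/2$. So (13) holds there too. Lines 2 and 3 complete (12), which proves the induction.

The program runs $\mathrm{Add}(\text{root},1)$, adds $-1$, and folds. This gives (b).

The routine's length satisfies $t_0=1$ and $t_h=8t_{h-1}+4$, so $T=t_D+2$ lies in the stated range. To find instruction $j$, descend through these known lengths. Keep track of the node and the formal coefficient, and evaluate the quantifier-free formula if a leaf is reached. Each level multiplies the coefficient, up to sign, by one of

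$$\tfrac12,\qquad \tfrac14\coth\kappa,\qquad \tfrac12\coth\kappa,\qquad \frac1{2\sinh\kappa},\qquad \frac1{\sinh\kappa}.$$

All constants therefore belong to $\mathcal D$, and all coefficients have absolute value in $[2^{-D},\kappa^{-D}]$.

By (13), the register never exceeds $(16^D+2)\kappa^{-D}\le\kappa^{-D-1}$ in absolute value. Every $d\in\mathcal D$ has $|d|\le(2/\kappa)^D\le\kappa^{-D-1}$. This gives (a).

For (c), take the first fold in line 1 of the first call to the node. The register there has the sign of $X$ and absolute value at least $3B/4\ge1$. Its index is obtained from the lengths $t_h$. ∎

## Appendix C: Proof of Lemma 3

In (9), $|o|\le5T$, so the first term has absolute value at most $25T^2U$. Both $v_j$ and $\sigma_0e^{\kappa o}b_j$ lie in $[b_j,b_j+\omega|b_j|]$, so they differ by at most $U$. The last term has absolute value at most $\kappa$. Hence $|C_c(j)|\le30T^2U$.

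It follows that $|\gamma_{c,r}|\le2^r\cdot30T^2U$. The corrections have total absolute value at most

$$|\mathcal L|\sum_{r=0}^R60T^2U(2T)^r+31T^2U\le GU.$$

For the interpolation bound, solve the recursions of Step 3:

$$b_j=-\sum_{0\le i\le l<j}(2\tau-2i-1)\,\sigma_0^{\,l-i}e^{2\kappa(l^2-i^2)},\qquad P_{j+1}=\sigma_0^{\,j}e^{2\kappa j(j+1)}.$$

Use (7) to express $v_j$ through $b_{j+1}$. Then (9) involves three kinds of exponential:

$$\sigma_0^{\,l-i}e^{2\kappa(l^2-i^2)},\qquad P_{j+1},\qquad e^{\kappa o}.$$

Their exponents are polynomials in the indices, of degrees 2, 2 and 1. Each exponent has absolute value at most $\omega T\le\kappa^{1/2}$.

Replace each exponential by its Taylor polynomial of degree $2D+21$ in the exponent. Each replacement has error at most $\kappa^{D+11}$. Summing a polynomial over $0\le i\le l<j$ raises its degree by at most 2. We thus obtain a polynomial $\tilde C_c(j)$ of degree at most $3(2D+21)+3=R$, with

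$$|C_c(j)-\tilde C_c(j)|\le\big(\eta+10\tau(T+1)^2+1\big)\kappa^{D+11}\le\kappa^{D+8}.$$

The sum $\sum_r\gamma_{c,r}\binom jr$ is Newton's interpolant of $C_c$ at $0,\dots,R$. Interpolation is linear and reproduces $\tilde C_c$. The interpolant of $C_c-\tilde C_c$ is at most $\sum_r(2T)^r\kappa^{D+8}$ in absolute value. The total error is therefore at most $(1+2(2T)^R)\kappa^{D+8}\le\zeta$.

Finally, the same argument with Taylor degree $2D+29$ and nodes $0,\dots,R+24$ (note that $R+24\le T$) gives error at most $\zeta\kappa^4$. This computes $C_{(0,0)}(T)$ in polynomial time, as Step 4 requires. ∎

## Appendix D: Proof of Lemma 4

There are at most $A$ types, and each parameter is rounded by at most $\zeta\kappa^3$. So rounding, including that of $q_0$, changes $\ell_S(x)$ by at most $\zeta$ on the stated range.

Consider an action that contains 0 but not $H$, with offset $o$ and total correction $C$. Before rounding,

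$$\ell_S(x)=\eta(e^{\kappa o}-1-\kappa o)+C+\sigma_0e^{\kappa o}x. \tag{14}$$

(a) For a valid set, the circuit's outputs give $C=\sum_r\gamma_{c,r}\binom jr$ with $c=(\iota,d_j)$. Substitute (9) into (14) and apply Lemma 3. The claim for $S_p$ follows by the same substitution, and the claim for $\{H\}$ is immediate.

(b) There are three cases.

*The action contains $H$.* Then $i\ge1$, so $v_i\le-\tau/2$, while $\ell_S\ge-\zeta$.

*The action has no index.* Then $|o|\ge G$ and $|\kappa o|\le1/\tau$. Its slope is at most 1 and $b_i\le0$. By (14), Lemma 3 and (7),

$$\ell_S(b_i)\ge UG^2/3-GU+b_i-\zeta\ge v_i+U.$$

*The action has index $j\ge1$, with $j\ne i$.* Its unrounded slope $\sigma$ lies in $[\sigma_je^{-\kappa},\sigma_je^{\kappa}]$. Thus $\mu_l-\sigma\ge\kappa/2$ for $l\ge j$, and $\sigma-\mu_l\ge\kappa/2$ for $l<j$. Hence

$$v_j+\sigma(b_i-b_j)-v_i=\sum_{l=\min(i,j)}^{\max(i,j)-1}|\mu_l-\sigma|\,\Delta_l\ge\frac{\tau\kappa}2.$$

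By (a), $\ell_S(b_i)\ge v_i+\tau\kappa/2-\kappa-2\zeta\ge v_i+\tau\kappa/4$.

Now let $|x-b_i|\le2\kappa$. The valid actions of index $i$ (or $\{H\}$, if $i=0$) have value at most $v_i+4\kappa$. Every action not of index $i$ has value at least $v_i+\tau\kappa/4-2\kappa$, which is larger.

(c) Each item and the probe has $W_i\ge G$. Before rounding,

$$k_i\ge\eta\kappa W_i-GU\ge(1-\kappa)\eta\kappa W_i\ge(1-\kappa)\eta q_i.$$

Also $\bar k\ge\eta$. After rounding, $k_i\ge\eta q_i/2$ for all $i\ne0$. Removing type $i$ from an action saves $k_i$ and adds at most $q_i\lambda$. For $\lambda\le\eta/4$, this is a strict improvement. ∎

## Appendix E: Proof of Lemma 5

Always choosing $\{0\}$ costs $J_0$, so $J^*\le J_0$.

For the lower bound, let

$$V(\delta)=\sum_{i\ge0}f_0^iw(\delta+i)\le\frac{2\delta^2}{q_0}+\frac4{q_0^3}.$$

Then $J_0=q_0V(0)$. Since $\Phi(\lambda)\le f_0\lambda$ and $J^*\ge0$, iterating (3) gives $\lambda_\delta\le V(\delta)$. Using $q_0\ge N/(2\tau)$ and (6), we obtain for $\delta\le\tau/8$

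$$0\le\lambda_\delta\le V(\tau/8)\le\frac{\tau^3}{16N}+\frac{32\tau^3}{N^3}\le\frac\eta4.$$

By Lemma 4(c), $\Phi(\lambda_\delta)=f_0\lambda_\delta$ at these ages. Unrolling (3) gives

$$0=\lambda_0\ge\sum_{i<\tau/8}f_0^i\big(w(i)-J^*\big)\ge V(0)-f_0^{\tau/8}V(\tau/8)-\frac{J^*}{q_0}.$$

Multiplying by $q_0$ yields

$$J_0-J^*\le e^{-N/8}\tau^3\le\kappa^{D+9}\kappa^{-3}=\zeta.\qquad∎$$
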